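# CRITICAL NUMBERS OF KNOTS FOR EFFICIENT ESTIMATION IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We determine, apart from some endpoints, the polynomial growth rates of the number $N$ of regression splines for which maximum likelihood estimates the parametric component of a semiparametric generalized linear model efficiently. The log-likelihood is assumed smooth and concave, the design density is bounded above and below, and the splines have equally spaced knots and positive degree. Suppose that the nonparametric component and the least favorable direction have Hölder smoothness at least half the dimension. Then the upper limit for $N$ is $n$ for the normal family with identity link and the gamma family with log link, $n^{3/4}$ for all other models with identity or log link, and $n^{1/2}$ for every other link. We also find the limits for rougher least favorable directions. They show that the efficiency theorem of Chen (1995) needs an additional assumption.

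**1. Introduction.** Let $\mathbf X=(\mathbf W,\mathbf Z)$ take values in $R^J\times[0,1]^d$, and suppose that, given $\mathbf X$, the response $Y$ has the distribution

$$\exp[b_1(\theta_0)y+b_2(\theta_0)]\,\nu(dy),\qquad \theta_0=\mathbf W^T\boldsymbol\alpha_0+g_0(\mathbf Z).\tag{1}$$

Here $b_1$, $b_2$ and $\nu$ are known, and the conditional mean is $b_3(\theta_0)$, where $b_3=-b_2'/b_1'$. Chen (1995) approximated $g_0$ by tensor-product splines with $K\asymp n^\lambda$ knots per coordinate and maximized the likelihood over $\boldsymbol\alpha$ and the $N\asymp n^{\lambda d}$ spline coefficients. His Theorem 3 asserts that the estimate of $\boldsymbol\alpha_0$ is efficient if $\lambda d<1/3$ and $g_0$ has smoothness $p>d/2$. Our aim is to find the true range of $\lambda$.

Under the conditions of Section 3, and when the least favorable direction has smoothness at least $d/2$, the bound $1/3$ can be replaced by the following number $\tau$.

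| Model | Examples | $\tau$ |
|---|---|---|
| Link neither identity nor log | logit, probit, gamma with reciprocal link | $1/2$ |
| Identity or log link, except the two cases below | Poisson, negative binomial, relative risk, risk difference | $3/4$ |
| Normal with identity link; gamma with log link | | $1$ |

Families and links are identified up to affine changes of $Y$ and $\theta$. For every model in the first two rows and every positive spline degree, we construct an example in which efficiency fails at $\lambda d=\tau$ and root-$n$ consistency fails for $\tau<\lambda d<1$. In these examples $g_0$ is constant and $\mathbf W$ is independent of $\mathbf Z$.

Several related results should be mentioned. The general theory of likelihood and $M$-estimation with many parameters gives asymptotic normality for $N$ up to about $n^{1/2}$ [Portnoy (1988); He and Shao (2000)]. Andresen (2014) studied critical dimensions for profile estimates by means of specially constructed criteria. For least squares, Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018) allow $N=o(n)$ and $N\asymp n$, respectively, so the sufficiency part of our result is known in the normal linear case. Zhang, Ma, Cai, He and Guerrier (2026) correct the bias of spline likelihood estimates. To our knowledge, the critical exponents of the uncorrected estimate have not been classified before.

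Section 2 explains the origin of the limits. The estimate and the conditions are given in Section 3, and the theorems in Section 4. Section 5 collects some tools, Section 6 proves the theorems, and Section 7 contains the main calculation.

**2. Remark on the choice of the number of knots.** Fitting $N$ nuisance coefficients produces a bias which is formally a power series in $N/n$. If its first nonzero term has degree $k$, efficiency is lost at $N\asymp n^{1-1/(2k)}$. One might therefore expect all of the exponents $1/2,3/4,5/6,\dots$ to occur.

The first term is classical. It involves the link only through $b_3''/b_3'$ [Cordeiro and McCullagh (1991)], and this ratio is constant for the identity and log links. The same links are exceptional in the omitted covariate problem of Gail, Wieand and Piantadosi (1984). Poisson regression is also known to have no incidental parameter bias with stratum intercepts [Lancaster (2002)], and none of first order with two-way effects and strictly exogenous covariates [Fernández-Val and Weidner (2016)].

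Our main point concerns the second term. We show that its vanishing for all designs forces a pair of differential equations. Under concavity, these leave only the normal and gamma models, which are the location families of Ferguson (1962). For those two models the whole series vanishes when $\mathbf W$ and $\mathbf Z$ are independent. Thus no exponent lies between $3/4$ and $1$.

Two more limits involve the design. The variance of a spline fit oscillates with the period of the knots, and a rough regression of $\mathbf W$ on $\mathbf Z$ can resonate with this oscillation. This lowers the upper limit for the log link. Approximation error gives a lower limit on $\lambda$, familiar from Rice (1986) and Donald and Newey (1994).

**3. The estimate.** Let $\mathscr S$ be the space of tensor-product splines on $[0,1]^d$ of degree $v$ in each variable, with simple knots at the multiples of $1/K$. Its dimension is $N=(K+v)^d$. As a basis $\mathbf s=(s_k)$ we use the restrictions of the uniform tensor-product B-splines, which are nonnegative and sum to one. Throughout,

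$$K\asymp n^\lambda,\qquad 0<\lambda<1/d,\qquad \epsilon=N/n.$$

Given a random sample of size $n$ from (1), let $(\hat{\boldsymbol\alpha},\hat g)$ maximize the likelihood over those $(\boldsymbol\alpha,g)\in R^J\times\mathscr S$ for which it is defined.

CONDITION 1. The functions $b_1$ and $b_2$ are infinitely differentiable on an open interval $\Theta$, where $b_1'>0$ and $b_3'>0$. Also, $b_1''(\theta)y+b_2''(\theta)\le0$ for $\theta\in\Theta$ and $y$ in the support of $\nu$.

Put

$$\omega=b_1'b_3',\qquad \rho=b_1''/b_1',\qquad \kappa=b_3''/b_3',\qquad\text{so that}\quad \omega'=(\rho+\kappa)\omega.\tag{2}$$

Inside expectations these functions are evaluated at $\theta_0$. The link is the identity if $\kappa\equiv0$, and logarithmic if $\kappa$ is a nonzero constant. The variance of $Y$ is $(b_3')^2/\omega$. Hence $\kappa$ and $\omega$ are both constant exactly in the last row of the table. In other words, $\tau=1/2$ if $\kappa$ is not constant, $\tau=3/4$ if $\kappa$ is constant and $\omega$ is not, and $\tau=1$ if both are constant.

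CONDITION 2. The vector $\mathbf W$ ranges over a compact set $\mathscr W$ with nonempty interior. On $\mathscr W\times[0,1]^d$, the density of $\mathbf X$ lies between two positive constants and $\theta_0$ takes its values in $\Theta$.

The least favorable direction and the efficient information are

$$\mathbf h(\mathbf Z)=\frac{E(\omega\mathbf W\mid\mathbf Z)}{E(\omega\mid\mathbf Z)},\qquad \Sigma=E[\omega(\mathbf W-\mathbf h)(\mathbf W-\mathbf h)^T].$$

Condition 2 makes $\Sigma$ positive definite. For $r>0$, let $\mathscr C^r$ be the Banach space of functions on $[0,1]^d$ whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$. Let $\mathscr C^0$ be the space of bounded measurable functions.

CONDITION 3. The function $g_0$ belongs to $\mathscr C^p$ and the components of $\mathbf h$ belong to $\mathscr C^q$, where $d/2\le p\le v+1$ and $0\le q\le p$.

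When $q=0$, nothing is assumed about $\mathbf h$, as in Chen (1995). The family, the link, $v$, $d$, $p$ and $q$ are regarded as given. From now on a *model* is a choice of $J$, $\boldsymbol\alpha_0$, $g_0$ and the design density, none of which varies with $n$. A model is *homogeneous* if $g_0$ is constant and $\mathbf Z$ is uniform and independent of $\mathbf W$. In that case $\mathbf h$ is constant too.

**4. Main results.** We call $\hat{\boldsymbol\alpha}$ *efficient* if $n^{1/2}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0)\to N(0,\Sigma^{-1})$ in distribution.

Let $P$ be the orthogonal projection of $L^2[0,1]^d$ onto $\mathscr S$, with kernel $P(\mathbf z,\mathbf z')$. Lemma 4 shows that the following limits exist as $K\to\infty$:

$$\begin{aligned}\Lambda_1&=\lim N^{-2}\int P(\mathbf z,\mathbf z)^2\,d\mathbf z,\qquad \Lambda_2=\lim N^{-2}\iint P(\mathbf z,\mathbf z')^3\,d\mathbf z\,d\mathbf z',\\ \Lambda_3&=\lim N^{-2}\iint P(\mathbf z,\mathbf z)P(\mathbf z,\mathbf z')P(\mathbf z',\mathbf z')\,d\mathbf z\,d\mathbf z'.\end{aligned}\tag{3}$$

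Put $\Lambda_0=\Lambda_1-(\Lambda_2+\Lambda_3)/2$. For constant $\kappa$ and real $x$, define a function on $\Theta$ by

$$\Phi_x=\Lambda_1\rho\rho'-\Big[\tfrac12\Lambda_2x+\tfrac14\kappa(\Lambda_1-\Lambda_3)\Big](\rho'+\rho^2)+\kappa\Lambda_0(\rho^2+\omega).\tag{4}$$

Finally, let $\bar\omega=E\omega$ and $\bar\rho=E(\omega\rho)/\bar\omega$.

THEOREM 1. *Suppose that Conditions 1–3 hold and $v\ge0$. With probability tending to one, the estimate exists and is unique. There are nonrandom vectors $\mathbf m_n$ and random vectors $\boldsymbol\xi_n\to N(0,\Sigma)$ such that*

$$n^{1/2}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0)=[\Sigma^{-1}+o_p(1)](\boldsymbol\xi_n+n^{1/2}\mathbf m_n).\tag{5}$$

*In a homogeneous model, the following hold.*

(a) $\mathbf m_n=-\tfrac12(\epsilon/\bar\omega)E[\omega\kappa(\mathbf W-\mathbf h)]+o(\epsilon)$.

(b) *If $\kappa$ is constant and $E[\omega\rho(W_j-h_j)]=0$, then the $j$th component of $\mathbf m_n$ is*

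$$(\epsilon/\bar\omega)^2E[\omega\Phi_{\bar\rho}(W_j-h_j)]+o(\epsilon^2).$$

By (5), $\hat{\boldsymbol\alpha}$ is efficient if and only if $n^{1/2}\mathbf m_n\to0$. It is root-$n$ consistent if and only if $n^{1/2}\mathbf m_n$ is bounded.

THEOREM 2. *Suppose that Conditions 1–3 hold. Then $\hat{\boldsymbol\alpha}$ is efficient provided that*

(i) $\lambda d<\tau$;

(ii) *either $\kappa\equiv0$ or $2\lambda(d-q)<1$;*

(iii) $2\lambda(p+q)>1$.

Requirement (ii) is automatic when $q\ge d/2$. Our main result is that none of the three bounds can be moved, whatever the family and link.

THEOREM 3. *Suppose that Condition 1 holds, $v\ge1$, and $p$ and $q$ are as in Condition 3. The following models exist and satisfy Conditions 2 and 3.*

(a) *If $\tau<1$, there is a homogeneous model with $J\le2$ in which $\hat{\boldsymbol\alpha}$ is not efficient when $\lambda d=\tau$, and $n^{1/2}|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0|\to\infty$ in probability whenever $\tau<\lambda d<1$.*

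(b) *If $\kappa\not\equiv0$ and $2\lambda(d-q)>1$, there is a model in which $\hat{\boldsymbol\alpha}$ is not root-$n$ consistent.*

(c) *If $2\lambda(p+q)<1$, there is a model in which $\hat{\boldsymbol\alpha}$ is not root-$n$ consistent.*

*In* (b) *and* (c) *the model may depend on the sequence $K=K_n$.*

Step functions, which correspond to stratum intercepts, have a different classification.

THEOREM 4. *Suppose that Condition 1 holds, $v=0$, $d=p=1$, $q=0$ and $1/2<\lambda<1$. Then $\hat{\boldsymbol\alpha}$ is efficient in every model satisfying Conditions 2 and 3 if and only if $\kappa$ is constant and either $\lambda<3/4$ or $\rho$ is constant.*

REMARK 1. Take $d=1$, $p>1$, $v=\lceil p\rceil-1$, $q=0$, and normal, logistic or Poisson regression with the canonical link. The examples of Theorem 3(c) then satisfy Conditions 1–5 of Chen (1995). They contradict his Theorem 3 for $\lambda<\min\{1/3,1/(2p)\}$, which includes the rate-optimal choice $\lambda=1/(2p+1)$. The last step of his proof replaces the maximizer of the expected likelihood by $\boldsymbol\alpha_0$, although their difference is only known to be $O(K^{-p})$. Under our conditions, his conclusion that undersmoothing is unnecessary holds if $q>d/2$, since $\lambda=1/(2p+d)$ then satisfies (i)–(iii).

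REMARK 2. Let $q=0$ and $v\ge1$. Some $\lambda$ gives efficiency in every model if $p>p^*$, and none does if $d/2\le p<p^*$. Here $p^*=d/2$ for normal linear regression, $p^*=2d/3$ for other families with the identity link, and $p^*=d$ for all other links.

REMARK 3. With the log link, $\rho$ is constant exactly when the variance is proportional to a power of the mean, as for the Poisson, compound Poisson–gamma and gamma families [Jørgensen (1987)]. By Theorem 4, all of these have exponent $1$ for step functions. Only the gamma family keeps this exponent for splines of positive degree.

REMARK 4. Concavity is used twice. It identifies the consistent root of the likelihood equations with the maximum. It also excludes, in Lemma 5(b), the identity link with an exponential variance function. For that nonconcave model $\Phi_x$ is constant, and we do not determine its exponent.

**5. Preliminary lemmas.** The letters $c$ and $C$ denote positive constants, and $\|\cdot\|$ is the maximum absolute row sum of a matrix. An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$. Write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $\{|A_n|\le n^\delta a_n\}$ is overwhelming for every $\delta>0$. The moments of the variables we integrate grow at most polynomially in $n$, so such bounds pass to expectations.

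LEMMA 1. *Let $w$ lie between two positive constants on $[0,1]^d$, and let $G=\int\mathbf s\mathbf s^Tw$.*

(a) *We have $|\mathbf s^T\boldsymbol\beta|_\infty\asymp|\boldsymbol\beta|_\infty$, and the eigenvalues of $NG$ lie in $[c,C]$.*

(b) *We have $|(G^{-1})_{kl}|\le CNe^{-c|k-l|}$, where $k$ and $l$ are multi-indices. In particular, $\|G^{-1}\|\le CN$.*

(c) *For $0\le r\le v+1$, a function in $\mathscr C^r$ differs from its $L^2(w)$ projection onto $\mathscr S$ by $O(K^{-r})$, uniformly.*

PROOF. These facts are standard; see Huang (2003). Part (a) follows from the linear independence of the B-splines on each cell. For (b), approximate $1/x$ on $[c,C]$ at a geometric rate by polynomials, and note that $(G^m)_{kl}=0$ when $|k-l|>Cm$ [Demko, Moss and Smith (1984)]. By (b), the projection is bounded in sup norm. Part (c) then follows from the usual bound on spline approximation [Schumaker (1981), Chapter 12]. □

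For a generic observation, define

$$\psi(t)=b_1'(\theta_0+t)[Y-b_3(\theta_0+t)],\qquad \eta=\psi(0),\qquad \rho_k=b_1^{(k+1)}/b_1'.$$

Thus $\rho_2=\rho'+\rho^2$. Near $t=0$, each derivative of $\psi$ is bounded by $C(1+|Y|)$. Since $b_1(\Theta)$ is open, $Y$ has exponential tails uniformly in $\mathbf X$. Differentiation gives

$$\begin{aligned}\psi'(0)&=\rho\eta-\omega,&\psi''(0)&=\rho_2\eta-\omega(2\rho+\kappa),\\E(\eta^2\mid\mathbf X)&=\omega,&E(\eta^3\mid\mathbf X)&=\omega(\kappa-\rho).\end{aligned}\tag{6}$$

LEMMA 2. *For large $K$, there is $g_K\in\mathscr S$ such that $\Delta=g_K-g_0$ satisfies $|\Delta|_\infty=O(K^{-p})$ and $E[\psi(\Delta(\mathbf Z))\mathbf s(\mathbf Z)]=0$.*

PROOF. Choose $g^*\in\mathscr S$ within $O(K^{-p})$ of $g_0$. By Lemma 1 and (6), the map

$$\boldsymbol\beta\mapsto\boldsymbol\beta+[E\omega\mathbf s\mathbf s^T]^{-1}E[\psi(g^*-g_0+\mathbf s^T\boldsymbol\beta)\mathbf s]$$

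moves the origin by $O(K^{-p})$ in sup norm. Its derivative has norm $O(K^{-p}+|\boldsymbol\beta|_\infty)$. Hence it has a fixed point of size $O(K^{-p})$. □

If $g_0$ is constant, we take $\Delta=0$. Put

$$\varphi(t)=\psi(\Delta(\mathbf Z)+t),\qquad\omega_K=-E[\varphi'(0)\mid\mathbf X]=\omega+O(K^{-p}),\qquad G=E[\omega_K\mathbf s\mathbf s^T].$$

Let $\mathbf h_K\in\mathscr S^J$ minimize $E[\omega_K|\mathbf W-\mathbf h_K(\mathbf Z)|^2]$, and let $\mathbf T=\mathbf W-\mathbf h_K(\mathbf Z)$. Then

$$E[\varphi(0)\mathbf s]=0,\qquad E[\omega_K\mathbf T\mathbf s^T]=0,\qquad|\mathbf h_K-\mathbf h|_\infty=O(K^{-q}).\tag{7}$$

Even when $q=0$, we have $\mathbf h_K\to\mathbf h$ in $L^2$. Hence $\Sigma_K=E[\omega_K\mathbf T\mathbf T^T]\to\Sigma$.

For a function $F$ of one observation, let $\mathbb GF=\sum_i(F_i-EF_i)$. The sum runs over all observations or all but one. If $F$ involves a random spline, that spline is held fixed in the expectation.

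LEMMA 3. *Let $|F|\le C(1+|Y|)$, where $F$ is nonrandom but may depend on $n$. Uniformly in $k$ and in splines $s,s'\in\mathscr S$ bounded by one, $\mathbb G[Fss's_k]\prec\epsilon^{-1/2}$. Moreover, the event $\max_k\sum_i(1+|Y_i|)s_k(\mathbf Z_i)\le C/\epsilon$ is overwhelming.*

PROOF. Expand $s$ and $s'$ in the basis. For each $k$, only boundedly many products $s_ls_ms_k$ are nonzero. Every absolute moment of $Fs_ls_ms_k$ is $O(1/N)$. By Rosenthal's inequality, the centered sum has $2j$th moment $O(\epsilon^{-j})$ for every $j$. Markov's inequality and a union bound give the first claim, and the second follows from it. □

LEMMA 4. *The limits in* (3) *exist, and $\Lambda_1,\Lambda_2>0$. If $v\ge1$, then $\Lambda_0>0$.*

PROOF. For $v=0$, all three limits equal one. Let $v\ge1$. The kernel is a product over coordinates, so it suffices to prove, for $d=1$, that the limits exist with $0<\Lambda_2<\Lambda_1$ and $0\le\Lambda_3\le\Lambda_1$.

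Let $k_K$ be the projection kernel after rescaling to $[0,K]$, and let $k$ be the projection kernel for splines on $R$ with integer knots. As in Lemma 1, both are bounded by $Ce^{-c|x-y|}$. Extend $k_K$ beyond $[0,K]$ by its B-spline expansion. For $x,y\in[0,K]$, the reproducing properties give

$$k(x,y)=\int_0^Kk(x,t)k_K(t,y)\,dt,\qquad k_K(x,y)=\int_Rk(x,t)k_K(t,y)\,dt.$$

Thus $|k_K(x,y)-k(x,y)|\le Ce^{-c\min(x,K-x)}$. Since $k(x+1,y+1)=k(x,y)$, the limits exist. In particular, $\Lambda_1=\int_0^1k(x,x)^2dx$ and $\Lambda_2=\int_0^1\int_Rk(x,y)^3dy\,dx$. Symmetry and the identity $\int k(x,y)^2dy=k(x,x)$ give

$$\Lambda_1-\Lambda_2=\frac12\int_0^1\!\!\int_Rk(x,y)^2\,[k(x,x)+k(y,y)-2k(x,y)]\,dy\,dx.$$

The bracket is the squared $L^2$ distance between $k(x,\cdot)$ and $k(y,\cdot)$. It is positive for $x\ne y$, because the splines separate points. Also, $k$ is continuous and positive on the diagonal. Hence $\Lambda_2<\Lambda_1$.

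Since $P$ is a projection, $0\le\Lambda_3\le\Lambda_1$. Finally, let $G_0$ be the Gram matrix on $[0,K]$, and let $\mathbf t$ have entries $\int s_js_ls_m$. Then

$$\iint k_K^3=\mathbf t^T(G_0^{-1})^{\otimes3}\mathbf t\ge c|\mathbf t|^2\ge cK,$$

so $\Lambda_2>0$. □

Write $M_a(t)=\int_0^te^{ax}dx$.

LEMMA 5. *Suppose that $\kappa$ and $\rho$ are constant.*

(a) *We have $\psi(t)=e^{\rho t}[\eta-\omega M_\kappa(t)]$. Near zero, the conditional cumulant generating function of $\eta$ is $\omega$ times a function which does not depend on $\mathbf X$.*

(b) *If $\kappa=0$, then $\rho=0$.*

PROOF. We have $b_1(\theta+t)-b_1(\theta)=b_1'(\theta)M_\rho(t)$ and $b_3(\theta+t)-b_3(\theta)=b_3'(\theta)M_\kappa(t)$. This gives the formula for $\psi$. Tilting by $e^{s\eta}$ moves $\theta$ to $\theta+M_\rho^{-1}(s)$. So the cumulant generating function has derivative $\omega M_\kappa(M_\rho^{-1}(s))$, which proves (a).

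By concavity, $V=\omega-\rho\eta\ge0$. If $\kappa=0$, then

$$\frac d{ds}\log E(e^{-sV}\mid\mathbf X)=\omega[\log(1+\rho^2s)-1]$$

for small $s>0$, and by analyticity for all $s>0$. The left side is never positive, so $\rho=0$. □

The next lemma is the reason for the gap between $3/4$ and $1$.

LEMMA 6. *Suppose that $\kappa$ is constant and that $\rho$ is not constant on an interval $I$. Then $\Phi_x$ belongs to $\operatorname{span}\{1,\rho\}$ on $I$ for at most one value of $x$.*

PROOF. Suppose that there are two such values. Subtracting and using $\Lambda_2>0$, we find that $\rho'+\rho^2\in\operatorname{span}\{1,\rho\}$. Thus $\rho'=Q_2(\rho)$, where $Q_2$ is a quadratic polynomial with leading coefficient $-1$. Substitution in (4) gives

$$\kappa\Lambda_0\,\omega=Q_3(\rho),$$

where $Q_3$ is a cubic polynomial with leading coefficient $\Lambda_1$. Differentiating and using (2), we get

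$$(\rho+\kappa)Q_3(\rho)=Q_3'(\rho)Q_2(\rho).$$

Since $\rho$ takes infinitely many values, this is an identity between polynomials. Their leading coefficients are $\Lambda_1$ and $-3\Lambda_1$, which contradicts $\Lambda_1>0$. □

**6. Proofs of the theorems.**

6.1. *Proof of Theorem* 1. Write $\boldsymbol\alpha=\boldsymbol\alpha_0+\mathbf a$ and $g=g_K-\mathbf h_K^T\mathbf a+\mathbf s^T\boldsymbol\beta$, and put $\mathbf s_i=\mathbf s(\mathbf Z_i)$. The gradient of the log-likelihood in $\mathbf t=(\mathbf a,\boldsymbol\beta)$ is

$$\mathbf F(\mathbf t)=\sum_i\varphi_i(\mathbf T_i^T\mathbf a+\mathbf s_i^T\boldsymbol\beta)\binom{\mathbf T_i}{\mathbf s_i}.$$

By (7), $-E\mathbf F'(0)$ is the block diagonal matrix $\mathscr I=n\operatorname{diag}(\Sigma_K,G)$. Lemmas 1 and 3 give, uniformly for small $|\mathbf t|_\infty$,

$$\|I+\mathscr I^{-1}\mathbf F'(\mathbf t)\|\le C|\mathbf t|_\infty+O_\prec(\epsilon^{1/2}),\qquad|\mathscr I^{-1}\mathbf F(0)|_\infty\prec\epsilon^{1/2}+K^{-p}.\tag{8}$$

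For the upper right block, note that a row of $n^{-1}\mathbf F'(0)$ has $N$ entries, each $O_\prec(n^{-1}\epsilon^{-1/2})$.

On an overwhelming event, $\mathbf t\mapsto\mathbf t+\mathscr I^{-1}\mathbf F(\mathbf t)$ is therefore a contraction of a fixed small ball $|\mathbf t|_\infty\le t_0$. Its fixed point satisfies $|\hat{\mathbf t}|_\infty\prec\epsilon^{1/2}+K^{-p}$. By (8), the symmetric matrix $\mathbf F'(\hat{\mathbf t})$ is negative definite. By concavity, $\hat{\mathbf t}$ is the unique maximizer.

The same argument applies to the equations

$$\sum_i\varphi_i(\mathbf s_i^T\boldsymbol\beta)\mathbf s_i=0,\tag{9}$$

which fit the spline with $\boldsymbol\alpha=\boldsymbol\alpha_0$. It still applies if one observation is deleted, or if a vector of sup norm at most $\epsilon^{-1/2}$ is added to the left side. In each case there is a unique solution in the ball, and it is $O_\prec(\epsilon^{1/2})$. Any average of the Jacobian over the ball has an inverse of norm at most $C\epsilon$.

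Denote the solution of (9) by $\tilde{\boldsymbol\beta}$, setting it to zero if there is not exactly one in the ball. Define

$$r_i=\varphi_i(\mathbf s_i^T\tilde{\boldsymbol\beta}),\qquad\mathbf S=\sum_i\mathbf T_ir_i,\qquad\mathbf U=\mathbf S-\sum_i\mathbf T_i\varphi_i(0).$$

Then $\mathbf F(0,\tilde{\boldsymbol\beta})=(\mathbf S,0)$ and $\mathbf F(\hat{\mathbf t})=0$. Integrating $\mathbf F'$ between these points and using (8), we obtain

$$\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0=[\Sigma^{-1}+o_p(1)]\,\mathbf S/n.\tag{10}$$

Next we show that $\mathbf U$ is concentrated. Let a superscript $(i)$ indicate deletion of observation $i$. We have $\tilde{\boldsymbol\beta}-\tilde{\boldsymbol\beta}^{(i)}=\bar Q^{-1}\mathbf s_ir_i$, where $\bar Q=-\sum_{j\ne i}\bar\varphi_j'\mathbf s_j\mathbf s_j^T$ and $\bar\varphi_j'$ is the average of $\varphi_j'$ between the two fits. Since $\bar Q$ is symmetric, the column sums of $|\bar Q^{-1}|$ are also at most $C\epsilon$. Thus $|\tilde{\boldsymbol\beta}-\tilde{\boldsymbol\beta}^{(i)}|_1\prec\epsilon$. By (7) and Lemma 3,

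$$\max_k\Big|\sum_{j\ne i}\mathbf T_j\bar\varphi_j's_k(\mathbf Z_j)\Big|\prec\epsilon^{-1/2}.$$

Hence

$$\mathbf U-\mathbf U^{(i)}=\mathbf T_i[r_i-\varphi_i(0)]+\sum_{j\ne i}\mathbf T_j\bar\varphi_j'\,\mathbf s_j^T(\tilde{\boldsymbol\beta}-\tilde{\boldsymbol\beta}^{(i)})\prec\epsilon^{1/2}.$$

The inequality of Efron and Stein (1981) gives

$$E|\mathbf U-E\mathbf U|^2\le\sum_iE|\mathbf U-\mathbf U^{(i)}|^2=o(n).\tag{11}$$

Also, $\mathbf T\varphi(0)\to(\mathbf W-\mathbf h)\eta$ in $L^2$. The central limit theorem, (10) and (11) now prove (5) with

$$\mathbf m_n=E\mathbf S/n=\mathbf m_n'+\mathbf m_n'',\qquad\mathbf m_n'=E[\mathbf T\varphi(0)],\qquad\mathbf m_n''=E\mathbf U/n=E[\mathbf Te_n(\mathbf X)],$$

where $e_n(\mathbf x)=E[r_1-\varphi_1(0)\mid\mathbf X_1=\mathbf x]$.

Put $H(\mathbf z,\mathbf z')=\mathbf s(\mathbf z)^T[(n-1)G]^{-1}\mathbf s(\mathbf z')$ and $\gamma(\mathbf z)=H(\mathbf z,\mathbf z)$. The proof of the following lemma is given in Section 7.

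LEMMA 7. *Suppose that Conditions 1–3 hold.*

(a) *There is a nonrandom spline $\bar u\prec\epsilon$ such that, uniformly in $\mathbf x=(\mathbf w,\mathbf z)$,*

$$e_n(\mathbf x)=-\omega_K\bar u(\mathbf z)-\tfrac12\omega\kappa\gamma(\mathbf z)+O_\prec(\epsilon^2+\epsilon K^{-p}).$$

(b) *If the model is homogeneous and $\kappa$ is constant, there are numbers $c_n$ and $c_n'$ such that, uniformly in $\mathbf w$,*

$$\int e_n(\mathbf w,\mathbf z)\,d\mathbf z=\omega\big[c_n+c_n'\rho+(\epsilon/\bar\omega)^2\Phi_{\bar\rho}\big]+o(\epsilon^2).$$

By (7), the spline $\bar u$ contributes nothing to $\mathbf m_n''$. Therefore

$$\mathbf m_n''=-\tfrac12E[\omega\kappa\gamma\mathbf T]+O_\prec(\epsilon^2+\epsilon K^{-p}).\tag{12}$$

In a homogeneous model, $\mathbf m_n'=0$, $\mathbf T=\mathbf W-\mathbf h$, $E(\omega\mathbf T)=0$ and $\int\gamma=N/[(n-1)\bar\omega]$. Parts (a) and (b) of the theorem follow from (12) and Lemma 7(b). □

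6.2. *Proof of Theorem* 2. We have $E[\varphi(0)\mid\mathbf X]=-\omega\Delta+O(K^{-2p})$ and $E[\omega(\mathbf W-\mathbf h)\mid\mathbf Z]=0$. Thus

$$\mathbf m_n'=-E[\omega\Delta(\mathbf h-\mathbf h_K)]+O(K^{-2p})=O(K^{-p-q}).\tag{13}$$

We claim that

$$\mathbf m_n''\prec\begin{cases}\epsilon,&\tau=1/2,\\|\kappa|\epsilon K^{-q}+\epsilon K^{-p}+\epsilon^2,&\tau=3/4,\\|\kappa|\epsilon K^{-q}+\epsilon K^{-p},&\tau=1.\end{cases}\tag{14}$$

The first line follows from (12), since $\gamma\le C\epsilon$. So does the second, since $E[\omega\gamma\mathbf T]=E[\omega\gamma(\mathbf h-\mathbf h_K)]$.

Let $\tau=1$. Then $\rho=-\kappa$, and Lemma 5(a) shows that $\eta$ is independent of $\mathbf X$ and that $\varphi_i$ depends only on $(\mathbf Z_i,\eta_i)$. Hence $e_n$ depends only on $\mathbf z$, and

$$\mathbf m_n''=E[(\mathbf h-\mathbf h_K)e_n]\prec\epsilon K^{-q}.$$

This settles the case $\kappa\ne0$. If $\kappa=0$, then $\varphi_i(t)=\eta_i-\omega[\Delta(\mathbf Z_i)+t]$ and $\mathbf U=-\omega\sum_i\mathbf T_i\mathbf s_i^T\tilde{\boldsymbol\beta}$. On an overwhelming event, $\tilde{\boldsymbol\beta}$ is the least squares coefficient of $\eta_i/\omega-\Delta(\mathbf Z_i)$. Given the design, that coefficient has mean

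$$-\Big(\sum_i\mathbf s_i\mathbf s_i^T\Big)^{-1}\sum_i\Delta(\mathbf Z_i)\mathbf s_i\prec\epsilon^{1/2}K^{-p},$$

by (7) and Lemma 3. Each of the $N$ columns of $\sum_i\mathbf T_i\mathbf s_i^T$ is $O_\prec(\epsilon^{-1/2})$. So $E\mathbf U\prec NK^{-p}$, and (14) is proved.

Because $p\ge d/2$ and $\lambda d<1$, the term $\epsilon K^{-p}$ is smaller than $n^{-1/2}$ by a power of $n$. Under (i)–(iii), so is every other term in (13) and (14). □

6.3. *Proof of Theorem* 3.

6.3.1. *Part* (a). Take $g_0=0$ and $\mathbf Z$ uniform and independent of $\mathbf W$. Let $\theta_0=W_1$, where $W_1$ has a smooth positive density on a compact interval $I\subset\Theta$.

If $\tau=1/2$, take $J=1$ and choose $I$ so that $\kappa$ has different values at its endpoints. If the density is sufficiently concentrated near the two endpoints, then $E[\omega\kappa(W_1-h_1)]\ne0$. Theorem 1(a) gives $|\mathbf m_n|\ge c\epsilon$.

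If $\tau=3/4$, we first arrange that $\Phi_{\bar\rho}\notin\operatorname{span}\{1,\rho\}$ on $I$. There are two cases.

- If $\rho$ is not constant, choose $I$ on which it varies. Then $\bar\rho$ can be changed by changing the density of $W_1$, and Lemma 6 provides a suitable density.
- If $\rho$ is constant, then $\rho+\kappa\ne0$ by (2), and so $\kappa\ne0$ by Lemma 5(b). Now $\Phi_{\bar\rho}$ equals $\kappa\Lambda_0\omega$ plus a constant. This is not constant on $I$, by Lemma 4.

Let $\phi\ne0$ be the residual of $\Phi_{\bar\rho}$ after projection on $\operatorname{span}\{1,\rho\}$ in the inner product $E[\omega\,\cdot\,\cdot]$. Take $J=2$ and $\boldsymbol\alpha_0=(1,0)^T$. Give $W_2$ the conditional density $[1+\delta w_2\phi(W_1)]/2$ on $[-1,1]$, with $\delta>0$ small. Then $E(W_2\mid W_1)=\delta\phi/3$, so

$$h_2=0,\qquad E[\omega\rho W_2]=0,\qquad E[\omega\Phi_{\bar\rho}W_2]=\tfrac13\delta E[\omega\phi^2]>0.$$

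Theorem 1(b) gives $|\mathbf m_n|\ge c\epsilon^2$.

In both cases, $n^{1/2}|\mathbf m_n|$ stays away from zero if $\lambda d=\tau$ and tends to infinity if $\lambda d>\tau$. The assertion follows from (5).

6.3.2. *Part* (b). If $\kappa$ is not constant, then $\lambda d>1/2=\tau$ and part (a) applies. So let $\kappa$ be a nonzero constant. Take $J=1$, $\alpha_0=0$, $g_0$ constant and $\mathbf Z$ uniform. Give $W$ the conditional density

$$[1+3wh(\mathbf Z)]/2,\qquad-1\le w\le1,\tag{15}$$

where $h\in\mathscr C^q$ and $|h|\le1/6$. Then $h=E(W\mid\mathbf Z)$ is the least favorable direction, $h_K=Ph$, and $e_n$ depends only on $\mathbf z$. Thus $m_n=E[(h-Ph)e_n]$, and Lemma 7(a) gives

$$m_n=-\epsilon K^{-q}\Big[\tfrac12\kappa L_K(h)+O_\prec(\epsilon+K^{-p})\Big],\qquad L_K(h)=\frac{K^q}N\int(h-Ph)(\mathbf z)P(\mathbf z,\mathbf z)\,d\mathbf z.\tag{16}$$

Choose a smooth function $\chi$ of period one which is orthogonal on $[0,1]$ to the polynomials of degree less than $2v$ and satisfies $\int_0^1x^{2v}\chi(x)dx=1$. Put $\chi_K(\mathbf z)=\chi(Kz_1)$. Since $v<2v$, we have $P\chi_K=0$. The norm of $\chi_K$ in $\mathscr C^r$ is $O(K^r)$.

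On each knot interval, rescaled to $[0,1]$, the diagonal of the univariate kernel is a polynomial of degree $2v$. Its leading coefficient is the quadratic form of the inverse Gram matrix, evaluated at the vector of leading coefficients of the B-splines. By Lemma 1(a), it is at least $cK$. Hence $\int\chi_K(\mathbf z)P(\mathbf z,\mathbf z)d\mathbf z\ge cN$, and the functionals $L_K$ have norm at least $c$ on $\mathscr C^q$.

By the uniform boundedness principle, $(\log n)L_{K_n}(h)$ is unbounded for some $h\in\mathscr C^q$. We may scale $h$ so that $|h|\le1/6$. Since $n^{1/2}\epsilon K^{-q}$ grows like a power of $n$, (16) shows that $n^{1/2}m_n$ is unbounded.

6.3.3. *Part* (c). We may assume that $\lambda d\le\tau$ and that the hypothesis of (b) fails, since otherwise an example is already available. Then (14) gives $\mathbf m_n''\prec n^{-1/2}$ in every model.

The bilinear forms $B_K(g,h)=K^{p+q}\int(h-Ph)g$ have norm at least $c$ on $\mathscr C^p\times\mathscr C^q$, as is seen by taking $g=h=\chi_K$. Applying the uniform boundedness principle in each argument, we find $g$ and $h$, as small as we please, for which $(\log n)B_{K_n}(g,h)$ is unbounded.

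Take $J=1$, $\alpha_0=0$ and $g_0=\theta_*+g$, with $\theta_*\in\Theta$. Give $\mathbf Z$ the density $c_*/\omega(g_0(\mathbf z))$, where $c_*$ is a normalizing constant, and give $W$ the conditional density (15). Since $\varphi(0)$ is orthogonal to $\mathscr S$,

$$m_n'=E[(h-Ph)\varphi(0)]=K^{-p-q}\big[c_*B_K(g,h)+O(K^{-p})\big].$$

As $n^{1/2}K^{-p-q}$ grows like a power of $n$, $n^{1/2}m_n$ is unbounded. □

6.4. *Proof of Theorem* 4. The examples of Section 6.3.1 for nonconstant $\kappa$, and for constant $\kappa$ with nonconstant $\rho$, do not use $\Lambda_0>0$. They prove necessity.

Let $\kappa$ be constant. By (13), $\mathbf m_n'=o(n^{-1/2})$. For step functions, $\gamma\in\mathscr S$, so (7) and (12) give $\mathbf m_n''\prec\epsilon^2+\epsilon/K$. This proves sufficiency when $\lambda<3/4$.

Suppose that $\rho$ is also constant. By (11), it is enough to show that $\mathbf U=o_p(n^{1/2})$. The Kullback–Leibler divergence between the samples generated by $g_0$ and by $g_K$ is $O(nK^{-2})=o(1)$. We may therefore argue under $g_K$, with $\eta_i$ and $\omega_i$ evaluated there.

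On a cell, Lemma 5(a) shows that the fitted coefficient solves $M_\kappa(\tilde\beta)=\sum\eta_i/\sum\omega_i$. The contribution of the cell to $\mathbf U$ is

$$(e^{\rho\tilde\beta}-1)\mathbf V-\bar{\mathbf T}\sum\eta_i,\qquad\text{where}\quad\mathbf V=\sum(\mathbf T_i-\bar{\mathbf T})\eta_i,\quad\bar{\mathbf T}=\frac{\sum\omega_i\mathbf T_i}{\sum\omega_i}.$$

Condition on the design. By Lemma 5(a), $E[\mathbf V\exp(s\sum\eta_i)]=0$ for $s$ near zero. Hence $E(\mathbf V\mid\sum\eta_i)=0$. Replace $\tilde\beta$ by zero when $|\tilde\beta|>\epsilon^{1/4}$, which changes nothing on an overwhelming event. The cell contributions are then independent and centered. By (7) and Lemma 3, $\bar{\mathbf T}=o_p(1)$ uniformly over the cells. So their total conditional variance is $o_p(n)$. □

**7. Proof of Lemma 7.** We delete one observation, in the manner of El Karoui, Bean, Bickel, Lim and Yu (2013) and Sur and Candès (2019), and carry the expansion to second order. Condition on $\mathbf X_1=(\mathbf w,\mathbf z)$. All bounds are uniform in this point. Sums run over $j=2,\dots,n$, and $\mathbb PF=(n-1)EF$, with random splines held fixed. Write $H_{\mathbf z}=H(\mathbf z,\cdot)$. By Lemma 1,

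$$|H|\le C\epsilon,\qquad\mathbb P|H_{\mathbf z}|\le C,\qquad\mathbb P[\omega_KH_{\mathbf z}H_{\mathbf z'}]=H(\mathbf z,\mathbf z').\tag{17}$$

*Step 1. The effect of one observation on its own fit.* For $|r|\le\epsilon^{-1/2}$, let $\boldsymbol\beta(r)$ solve

$$\sum_j\varphi_j(\mathbf s_j^T\boldsymbol\beta)\mathbf s_j+r\mathbf s(\mathbf z)=0.$$

By Section 6.1, the solution exists for all such $r$ and all $\mathbf z$ on an overwhelming event determined by observations $2,\dots,n$. Off that event, set $\boldsymbol\beta(r)=0$. With $Q=-\sum_j\varphi_j'(\mathbf s_j^T\boldsymbol\beta)\mathbf s_j\mathbf s_j^T$, implicit differentiation gives

$$\boldsymbol\beta'=Q^{-1}\mathbf s(\mathbf z),\qquad\boldsymbol\beta''=Q^{-1}\sum_j\varphi_j''(\mathbf s_j^T\boldsymbol\beta)(\mathbf s_j^T\boldsymbol\beta')^2\mathbf s_j.\tag{18}$$

Differentiating once more and using $\|Q^{-1}\|\le C\epsilon$ and Lemma 3, we get $|\boldsymbol\beta^{(k)}|_\infty\prec\epsilon^k$ for $k=1,2,3$.

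Let $u$, $\hat\gamma$ and $\hat\zeta$ be the value and the first two derivatives of $\mathbf s(\mathbf z)^T\boldsymbol\beta(r)$ at $r=0$. They do not depend on $(\mathbf w,Y_1)$, and $u\prec\epsilon^{1/2}$. On an overwhelming event, $\tilde{\boldsymbol\beta}=\boldsymbol\beta(r_1)$. Writing $\phi=\varphi_1$, we thus have

$$r_1=\phi\big(u+\hat\gamma r_1+\tfrac12\hat\zeta r_1^2\big)+O_\prec(\epsilon^3).$$

Taylor expansion about $u$ and back substitution yield

$$r_1=\phi(u)+\hat\gamma(\phi\phi')(u)+\hat\gamma^2\big(\phi\phi'^2+\tfrac12\phi^2\phi''\big)(0)+\tfrac12\hat\zeta(\phi^2\phi')(0)+O_\prec(\epsilon^{5/2}).\tag{19}$$

*Step 2. Expansion of the deleted fit.* From now on, $\varphi$ and its derivatives are evaluated at zero. Expand the equation for $\boldsymbol\beta(0)$ to second order and multiply by $[(n-1)G]^{-1}$. By Lemma 3,

$$u=u_1+u_2+O_\prec(\epsilon^{3/2}),\tag{20}$$

where

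$$u_1(\mathbf z)=\sum_jH(\mathbf z,\mathbf Z_j)\varphi_j\prec\epsilon^{1/2},\qquad u_2(\mathbf z)=\mathbb G[H_{\mathbf z}\varphi'u_1]+\tfrac12\mathbb P[H_{\mathbf z}\varphi''u_1^2]\prec\epsilon.$$

Similarly, at $r=0$ and in the norm $\|\cdot\|$,

$$Q=(n-1)G-\mathbb G[\varphi'\mathbf s\mathbf s^T]-\mathbb P[\varphi''u_1\mathbf s\mathbf s^T]+O_\prec(1).$$

Inverting and using (18), we obtain

$$\hat\gamma=\gamma+\gamma_1+O_\prec(\epsilon^2),\qquad\hat\zeta=\mathbb P[H_{\mathbf z}^3\varphi'']+O_\prec(\epsilon^{5/2}),\tag{21}$$

where

$$\gamma_1=\mathbb G[H_{\mathbf z}^2\varphi']+\mathbb P[H_{\mathbf z}^2\varphi''u_1]\prec\epsilon^{3/2}.$$

Both $u_1$ and $\gamma_1$ have mean zero. Moreover, $u_2=\sum_{j,k}D_{jk}$, where

$$D_{jk}=\Big[H(\mathbf z,\mathbf Z_j)H(\mathbf Z_j,\mathbf Z_k)\varphi_j'+\frac{H(\mathbf z,\mathbf Z_k)}{n-1}\Big]\varphi_k+\tfrac12\mathbb P[\varphi''H_{\mathbf z}H_{\mathbf Z_j}H_{\mathbf Z_k}]\varphi_j\varphi_k.$$

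By (7) and (17), for $j\ne k$ this has conditional mean zero given either observation. Also, $|D_{jk}|\le C\epsilon^2(1+|Y_j|)(1+|Y_k|)$.

*Step 3. Proof of* (a). In $Eu_1u_2$ and $Eu_1^3$, only the terms with all indices equal survive. By (17), both are $O(\epsilon^2)$. Since $E(\varphi^2\mid\mathbf X)=\omega_K+O(K^{-p})$, we also have $Eu_1^2=\gamma+O(\epsilon K^{-p})$. Hence (20) and (21) give

$$Eu^2=\gamma+O_\prec(\epsilon^2+\epsilon K^{-p}),\qquad E\hat\gamma=\gamma+O_\prec(\epsilon^2),\qquad |Eu^3|+|E\hat\gamma u|\prec\epsilon^2.$$

The function $\bar u(\mathbf z)=Eu$ is a spline, and $\bar u\prec\epsilon$. Expand (19) in powers of $u$ and take expectations:

$$e_n=-\omega_K\bar u+\gamma\,E\big[\tfrac12\phi''(0)+\phi(0)\phi'(0)\big]+O_\prec(\epsilon^2+\epsilon K^{-p}).$$

By (6), the last expectation is

$$-\tfrac12\omega(2\rho+\kappa)+\omega\rho+O(K^{-p})=-\tfrac12\omega\kappa+O(K^{-p}).$$

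This proves (a).

*Step 4. Moments in a homogeneous model.* Now $\varphi=\psi$, $\kappa$ is constant and $H=P/[(n-1)\bar\omega]$. Put

$$\ell_1=\gamma(\mathbf z)^2,\qquad\ell_2=\bar\omega\,\mathbb P[H_{\mathbf z}^3],\qquad\ell_3=\gamma(\mathbf z)\,\bar\omega\,\mathbb P[H_{\mathbf z}\gamma].$$

By (3),

$$\int\ell_i\,d\mathbf z=(\epsilon/\bar\omega)^2[\Lambda_i+o(1)],\qquad i=1,2,3.\tag{22}$$

Given $\mathbf Z$, the means of $\varphi\varphi'$, $\varphi''$ and $\varphi^3$ are $\bar\omega\bar\rho$, $-\bar\omega(2\bar\rho+\kappa)$ and $\bar\omega(\kappa-\bar\rho)$, by (6). The covariance function of $u_1$ is $H$. Therefore

$$\gamma Eu_2=-\tfrac12\kappa\ell_3,\qquad Eu_1^3=(\kappa-\bar\rho)\ell_2,\qquad E\gamma_1u_1=-(\bar\rho+\kappa)\ell_2.$$

In $Eu_1^2u_2$, the terms with four equal indices contribute $O(\epsilon^3)$. In the remaining nonzero terms, the indices are matched in pairs. Matching the two factors $u_1$ with each other gives $\gamma Eu_2$. Each of the other two matchings gives

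$$\mathbb P[H_{\mathbf z}^3(\varphi\varphi'+\tfrac12\varphi'')]=-\tfrac12\kappa\ell_2.$$

These three values have relative error $O(1/n)$. So $Eu_1^2u_2=-\kappa\ell_2-\tfrac12\kappa\ell_3+O(\epsilon^3)$. It follows that, with errors $O_\prec(\epsilon^{5/2})$,

$$\begin{aligned}Eu^3&=-(2\kappa+\bar\rho)\ell_2-\tfrac32\kappa\ell_3,&Eu^4&=3\ell_1,\\E\hat\gamma u&=-(\kappa+\bar\rho)\ell_2-\tfrac12\kappa\ell_3,&E\hat\gamma u^2&=E\hat\gamma^2=\ell_1,\\E\hat\zeta&=-(\kappa+2\bar\rho)\ell_2.\end{aligned}\tag{23}$$

*Step 5. Proof of* (b). Since $\kappa$ is constant, $\phi(t)=R(t)[\eta-\omega M_\kappa(t)]$, where

$$R(t)=b_1'(\theta_0+t)/b_1'(\theta_0)=1+\rho t+\tfrac12\rho_2t^2+\tfrac16\rho_3t^3+O(t^4).$$

Thus $E\phi(t)=-\omega RM_\kappa$ and $E(\phi\phi')(t)=\omega RR'+\omega^2(RM_\kappa)(RM_\kappa)'$. Let $\equiv$ denote equality up to a combination of $1$ and $\rho$ whose coefficients do not depend on $\mathbf w$. Using (6), we find

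$$\begin{aligned}\omega^{-1}E\phi(t)&\equiv-\rho_2\big(\tfrac12t^3+\tfrac14\kappa t^4\big)-\tfrac16\rho_3t^4+O(t^5),\\\omega^{-1}E(\phi\phi')(t)&\equiv(\rho_2+\rho^2+\omega)t+\tfrac12\big[\rho_3+3\rho\rho_2+3\omega(2\rho+\kappa)\big]t^2+O(t^3),\\\omega^{-1}E\big(\phi\phi'^2+\tfrac12\phi^2\phi''\big)(0)&=(\kappa-\rho)\big(\rho^2+\tfrac12\rho_2\big)-\omega\big(3\rho+\tfrac12\kappa\big),\\\omega^{-1}E(\phi^2\phi')(0)&\equiv-(\rho^2+\omega).\end{aligned}$$

Insert these expressions and (23) in (19). The terms in $\rho_3$ cancel, and so do those in $\omega\rho$. The terms in $\rho\rho_2$ and $\rho^3$ add up to $\ell_1(\rho\rho_2-\rho^3)=\ell_1\rho\rho'$. The coefficient of $\rho_2$ is

$$-\tfrac12Eu^3+E\hat\gamma u-\tfrac14\kappa\ell_1=-\tfrac12\bar\rho\ell_2-\tfrac14\kappa(\ell_1-\ell_3).$$

The functions $\rho^2$ and $\omega$ have the common coefficient

$$E\hat\gamma u+\kappa\ell_1-\tfrac12E\hat\zeta=\kappa\big(\ell_1-\tfrac12\ell_2-\tfrac12\ell_3\big).$$

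All errors are $O_\prec(\epsilon^{5/2})$. Integrating over $\mathbf z$ by (22) gives the function (4) with $x=\bar\rho$, which proves (b). □
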